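\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Identifying dependent latent partitions and their relevant dimensions when the marginal mixtures are not identifiable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Double partition clustering describes each subject by two dependent latent class variables, each acting on its own set of dimensions. Its identifiability has been deduced from that of the two marginal mixtures. We remove this assumption, for any number of partitions and arbitrary component distributions. For a partition with $K$ clusters, let $r$ be the rank of the table of probabilities crossing it with the other partitions. We prove that the model is identifiable as soon as each partition has $2K-r$ dimensions on which its clusters have pairwise distinct distributions. The number of partitions, their numbers of clusters, the dimensions attached to each of them and the irrelevant dimensions may all be unknown. No genericity or linear independence of the components is assumed, and the threshold is optimal for every $K$ and $r$. Dependence can thus reduce the number of dimensions needed from $2K-1$ to $K$. A weighted form of the condition contains the parametric case. We also characterize the situations where using the dependence strictly reduces the classification error.
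\end{abstract}

\section{Introduction}

A single latent class variable is often too coarse to summarize multivariate data, and mixture models with several partitions of the same subjects have been developed for this reason \citep{GS07,MV19}. The partitions may be dependent \citep{GBW20}. For instance, \citet{BEM23} cluster swimmers both by their stroke pattern and by their ability to repeat it, using the basis coefficients of multivariate functional data, and they select the dimensions that are relevant for each partition.

Two properties support this double partition model. First, it is identifiable when its two marginal mixtures are, which holds when each partition has one relevant dimension with an identifiable mixture \citep[Lemmas~1 and~3]{BEM23}. Second, a joint classification is stated to be strictly more accurate than two separate ones when the partitions are dependent (their Lemma~2). The first property makes no use of the dependence, and it takes the allocation of the dimensions to the partitions as given. Moreover, without a parametric assumption, the mixture of a single dimension is never identifiable.

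For one partition, identifiability is well understood. Finite mixtures of a family are identifiable if and only if the family is linearly independent \citep{YS68}. Without a parametric family, three conditionally independent dimensions with linearly independent components suffice \citep{AMR09}, by the theorem of \citet{K77}. If the $K$ components are only required to be distinct, the sharp number of dimensions is $2K-1$ \citep{TMM18}, as for the number of trials of a binomial mixture \citep{T63}. Results of both kinds follow from the splitting theorem of \citet{LP23}.

With several partitions, one must also recover which dimensions belong together. \citet{DV23} do so for independent partitions, each having three dimensions with linearly independent components. \citet{C24} allow dependence, with three dimensions per latent variable, full-rank conditional tables and more observed categories than latent states. \citet{GEXD23} identify unknown groups in a mixed membership model. The closest work is that of \citet{G22}, who considers a known number of \emph{binary} latent variables with arbitrary dependence. She shows that three dimensions per latent variable suffice for identifying the parameters, and that two suffice exactly when the latent variable depends on the others. In the binary case, distinct components are automatically linearly independent. This is lost from three clusters on.

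In this article, we give the sharp trade-off between the number of dimensions and the dependence, for any numbers of clusters. If $r$ is the rank of the table crossing a partition with all the others, then $2K-r$ separating dimensions per partition identify the whole model, including its structure (Theorem~\ref{th:main}). This holds at every parameter value satisfying the condition, and $2K-r-1$ dimensions are not enough (Proposition~\ref{pr:sharp}). The two identifiability lemmas of \citet{BEM23} are special cases of the theorem. Its condition reduces to that of \citet{TMM18} for $r=1$ and to that of \citet{G22} for $K=2$. Partitions with linearly independent components can be included as well (Theorem~\ref{th:mixed}).

The fact that a rank lowers a uniqueness threshold is known in array processing and joint sparse recovery \citep{WZ89,DE12}. When the groups of dimensions are given, the threshold $2K-r$ is in fact a short consequence of the splitting theorem (Proposition~\ref{pr:known}). Our main contribution is the case of unknown groups. It cannot be reduced to the uniqueness of a latent class representation, since this uniqueness can fail under our condition (Section~\ref{sec:ex}). The proof uses product test functions and an induction on shared components, as in \citet{TMM18}. Its new step is a degree bound for a determinant, used in the manner of the polynomial method \citep{A99}, which excludes that the groups of two models cross each other.

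Section~\ref{sec:model} introduces the model and Section~\ref{sec:id} states the identifiability results. Section~\ref{sec:gain} deals with the classification error. Examples are given in Section~\ref{sec:ex} and remaining questions in Section~\ref{sec:con}. All the proofs are in the appendix.

\section{Model-based approach with several dependent partitions}\label{sec:model}

\subsection{Mixture model with irrelevant dimensions}

A subject is described by $(X_1,\ldots,X_J)$, where dimension $X_j$ takes values in an arbitrary measurable space. It can be a vector of basis coefficients, a curve or a categorical variable. For each $j\in[J]=\{1,\ldots,J\}$, we fix a family $\cF_j$ of probability distributions on this space, possibly the family of all distributions.

A \emph{model} has $B\geq1$ latent variables $V_1,\ldots,V_B$, where $V_b$ takes $K_b\geq2$ values and
$$
\pi_{k_1\ldots k_B}=\mathbb{P}(V_1=k_1,\ldots,V_B=k_B)>0 .
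$$
The set $[J]$ is the disjoint union of $\Omega_0,\Omega_1,\ldots,\Omega_B$, where only $\Omega_0$ may be empty. A dimension $j\in\Omega_0$ is irrelevant and has distribution $\phi_j\in\cF_j$. A dimension $j\in\Omega_b$ with $b\geq1$ is relevant for partition $b$. It has distribution $\phi_{jk}\in\cF_j$ given $V_b=k$, and its components $\phi_{j1},\ldots,\phi_{jK_b}$ are not all equal. The dimensions are independent given the latent variables, so that the observed distribution is
\begin{equation}\label{eq:model}
P=\Big[\bigotimes_{j\in\Omega_0}\phi_j\Big]\otimes\sum_{k_1,\ldots,k_B}\pi_{k_1\ldots k_B}\bigotimes_{b=1}^B\bigotimes_{j\in\Omega_b}\phi_{jk_b}.
\end{equation}
The model of \citet{BEM23} is obtained with $B=2$, by listing the coefficient vectors of the signals and those of the squared residuals as separate dimensions. Two models are said to \emph{coincide} if they differ only by the order of the partitions and the labels of the clusters.

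\subsection{Weights of the dimensions and ranks of the partitions}

The \emph{weight} $w_j$ of dimension $j$ is the supremum of the integers $w$ such that every set of at most $w+1$ members of $\cF_j$ is linearly independent. We write $w(T)=\sum_{j\in T}w_j$. Two distinct probability distributions are linearly independent, so $w_j\geq1$ in all cases, and the nonparametric setting corresponds to $w_j=1$. The binomial family with $n$ trials has weight $n$. A family whose finite mixtures are identifiable, such as the Gaussian family, has infinite weight \citep{YS68}.

A dimension $j\in\Omega_b$ is \emph{separating} if its $K_b$ components are pairwise distinct, and $A_b\subseteq\Omega_b$ denotes the set of these dimensions. Let $\Pi_b$ be the matrix obtained by arranging $\pi$ in $K_b$ rows indexed by $k_b$, the columns being indexed by the other labels, and let $r_b$ be its rank. We have $1\leq r_b\leq K_b$, with $r_b=1$ if and only if $V_b$ is independent of the other latent variables. We call a model \emph{admissible} if
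\begin{equation}\label{eq:cond}
w(A_b)+r_b\geq 2K_b\qquad\text{for }b=1,\ldots,B.
\end{equation}
Note that \eqref{eq:cond} implies $w(A_b)\geq K_b$, and that it puts no constraint on the relevant dimensions that are not separating.

\section{Identifiability}\label{sec:id}

\subsection{Recovering the partitions and their relevant dimensions}

Some restriction on the competing models is unavoidable, because two latent variables can always be merged into one with $K_1K_2$ values. The main result states that \eqref{eq:cond} is enough.

\begin{theorem}\label{th:main}
Two admissible models that define the same distribution coincide. In particular, they have the same number of partitions, the same numbers of clusters, the same irrelevant dimensions and the same allocation of the relevant dimensions to the partitions.
\end{theorem}

With no assumption on the components, $2K_b-r_b$ separating dimensions per partition are therefore sufficient. At the other extreme, a single separating dimension of infinite weight satisfies \eqref{eq:cond}. This is the assumption of Lemma~3 of \citet{BEM23}, with identifiability of a family understood in the sense of \citet{YS68}. Their Lemma~1 is the case $J=B=2$, where each group of coefficients is treated as one dimension.

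The weights describe the families, and not the particular components of a model. Linear independence of these components can also be used. We say that partition $b$ is \emph{regular} if $\Omega_b$ contains two dimensions that each have $K_b$ linearly independent components, and if the $K_b$ conditional distributions of the other $J-2$ dimensions given $V_b$ are pairwise distinct.

\begin{theorem}\label{th:mixed}
Consider two models with arbitrary components, in which every partition is regular or satisfies $|A_b|+r_b\geq2K_b$. If they define the same distribution, then they coincide.
\end{theorem}

A partition having three dimensions with linearly independent components is regular. Hence Theorem~\ref{th:mixed} also covers the setting of \citet{DV23}, without requiring independent partitions.

\subsection{Known groups of dimensions}

When the groups are known, as in \citet{BEM23}, no dimension needs to be separating and the competing parameters need not be admissible. Define
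$$
\delta_b=\min_{k\neq\ell}\,w\big(\{j\in\Omega_b:\phi_{jk}\neq\phi_{j\ell}\}\big)\;\geq\; w(A_b).
$$

\begin{proposition}\label{pr:known}
Let $P$ be given by \eqref{eq:model} with $\delta_b+r_b\geq2K_b$ for all $b$, and let $I_1,\ldots,I_B$ be a partition of $[J]$ with $\Omega_b\subseteq I_b$. Suppose that
$$
P=\sum_{k_1,\ldots,k_B}\widetilde\pi_{k_1\ldots k_B}\bigotimes_{b=1}^B\bigotimes_{j\in I_b}\widetilde\phi_{jk_b},
$$
where $k_b$ takes at most $K_b$ values, $\widetilde\pi\geq0$ and $\widetilde\phi_{jk}\in\cF_j$. Then this representation is \eqref{eq:model}, up to the labels of the clusters.
\end{proposition}

\subsection{Optimality of the threshold}

The right-hand side of \eqref{eq:cond} cannot be lowered, whatever the numbers of clusters, the rank and the weights.

\begin{proposition}\label{pr:sharp}
Let $K,L\geq2$, let $1\leq r\leq\min(K,L)$, and let $w_1,\ldots,w_d$ be positive integers with sum $2K-r-1$. There exist families with these weights, and two models with $B=2$, $K_1=K$, $K_2=L$, $r_1=r_2=r$ and $\Omega_1=A_1=\{1,\ldots,d\}$, that define the same distribution but have no component in common on $\Omega_1$. Their second partitions satisfy \eqref{eq:cond}.
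\end{proposition}

\section{Accuracy of the joint classification}\label{sec:gain}

Fix a partition $b$. Let $Y$ gather the dimensions in $\Omega_b$ and $Z$ the other ones. Write $\rho_k=\mathbb{P}(V_b=k)$, and let $f_k$ and $h_k$ be the densities of $Y$ and $Z$ given $V_b=k$. Denote by $e_Y$ and $e_{YZ}$ the error probabilities of the maximum a posteriori (MAP) rules for $V_b$ based on $Y$ and on $(Y,Z)$.

Lemma~2 of \citet{BEM23} asserts that $e_{YZ}<e_Y$ under dependence, identifiability and continuity of the densities. A further assumption is needed. Indeed, take two partitions with two clusters each, let $f_1$ and $f_2$ be centered Gaussian densities with variances $4$ and $1$, take any two distinct Gaussian components for $Z$, and set
$$
\pi=\begin{pmatrix}0.45&0.45\\0.04&0.06\end{pmatrix}.
$$
Since $f_2\leq2f_1$, both rules always return $V_1=1$, so $e_{YZ}=e_Y=0.1$ although $r_1=2$.

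To state the exact condition, let $\kappa(y)$ be a MAP rule based on $Y$, and let $a_{k\ell}$ be the largest $a$ such that $h_k\geq ah_\ell$ almost everywhere. We have $0\leq a_{k\ell}\leq1$, with $a_{k\ell}=1$ if and only if $h_k=h_\ell$.

\begin{proposition}\label{pr:gain}
(i) We have $e_{YZ}<e_Y$ if and only if, for some $\ell$, the set
$$
\big\{y:\ \rho_\ell f_\ell(y)>a_{\kappa(y)\ell}\,\rho_{\kappa(y)}f_{\kappa(y)}(y)\big\}
$$
has positive measure.

(ii) Suppose that the model is admissible, that the $f_k$ are positive and continuous Lebesgue densities on $\R^d$, and that every cluster maximizes $k\mapsto\rho_kf_k(y)$ for at least one $y$. Then $e_{YZ}<e_Y$ if and only if $r_b\geq2$.
\end{proposition}

\section{Examples}\label{sec:ex}

\paragraph{An identifiable model with non-identifiable marginals.}
Take $B=2$, $K_1=K_2=K$ and an invertible matrix $\pi$. Give each partition $K$ Bernoulli dimensions, with success probability $t_k$ in cluster $k$, for distinct $t_1,\ldots,t_K\in(0,1)$. The model is admissible. However, each marginal mixture depends only on the moments $m_i=\sum_k\rho_kt_k^i$ with $i\leq K$. The map $(\rho,t)\mapsto(m_0,\ldots,m_{2K-1})$ has a nonzero confluent Vandermonde Jacobian and $K<2K-1$, so each marginal has a continuum of representations. The same argument applies to the distribution of the first group given $V_2=1$. Hence $P$ also has a continuum of representations as a latent class model with $K^2$ classes, and its uniqueness is specific to the form \eqref{eq:model}.

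\paragraph{Loss of the structure below the threshold.}
Take one partition with two equally likely clusters and three Bernoulli dimensions, with success probabilities $1/4$ in the first cluster and $3/4$ in the second. This model is admissible. The same distribution is obtained with three partitions, by setting $V_b=X_b$, and then $w(A_b)+r_b=3=2K_b-1$. Thus the number of partitions itself is no longer identifiable if \eqref{eq:cond} is relaxed by one unit.

\paragraph{The swimming model.}
The model selected by \citet{BEM23} has two and three clusters, with five and six relevant dimensions. If the partitions are dependent, then $r_1=r_2=2$. Two separating dimensions for the first partition and four for the second then identify the model without any Gaussian assumption. The threshold $2K-1$ applied to the marginals would require three and five dimensions, as well as the knowledge of the groups.

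\section{Conclusion}\label{sec:con}

We have shown that each additional unit of rank in the dependence between partitions replaces one separating dimension, and that this rate is exact in the worst case. The same inequality identifies the parameters and the structure of the model.

Two questions are left open. We do not know whether $w(A_b)$ can be replaced by $\delta_b$ when the groups are unknown, the conclusion being then the uniqueness of the mixing measure. Also, Theorem~\ref{th:main} uses the positivity of $\pi$. This assumption cannot simply be removed, since two identical partitions can be merged, and it would be useful to describe the patterns of zeros that can be allowed.

\appendix
\section{Proofs}

\subsection{Test functions}

Consider two models that define the same distribution. Primes refer to the second one. Let $\Phi_j\subseteq\cF_j$ be the finite set of distributions that at least one of the models uses for dimension $j$. Elements of $\Phi_T=\prod_{j\in T}\Phi_j$ are called \emph{points}, and $x_S$ is the projection of a point $x$ on $S\subseteq T$. Set
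$$
\cZ_0=\{(\phi_j)_{j\in\Omega_0}\},\qquad \cZ_b=\{(\phi_{jk})_{j\in\Omega_b}:k\leq K_b\},\qquad \cG=\cZ_0\times\cZ_1\times\cdots\times\cZ_B,
$$
with the conventions $K_0=1$ and $A_0=\emptyset$. Under the assumptions of each of our identifiability statements, $\cZ_b$ has $K_b$ points, which we identify with the rows of $\Pi_b$. The mixing measure $\mu$ puts the masses $\pi_{k_1\ldots k_B}$ on the corresponding points, so its support is $\cG$.

Let $E_j$ be the space of the functions $\phi\mapsto\int\psi\,d\phi$ on $\Phi_j$, with $\psi$ bounded and measurable. A \emph{product function} on $T$ is a function $\prod_{j\in T}\lambda_j(x_j)$ with $\lambda_j\in E_j$. These functions span a space $E(T)$, and $E(\emptyset)=\R$. Writing $\mu(F)=\int F\,d\mu$, we have the following two properties.
\begin{itemize}
\item[(P1)] $\mu(F)=\mu'(F)$ for all $F\in E([J])$.
\item[(P2)] For any $D\subseteq\Phi_j$ with $|D|\leq w_j+1$, the restriction map $E_j\to\R^D$ is onto.
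\end{itemize}
We replace each infinite weight by an integer larger than twice every number of clusters. This preserves (P2) and \eqref{eq:cond}.

By (P2), any set of at most $w_j$ elements of $\Phi_j$ is the exact zero set of some $\lambda_j\in E_j$, because a real vector space is not a finite union of proper subspaces. An \emph{assignment} of a set of points to $T$ sends each point $y$ to a dimension $j(y)\in T$, with at most $w_j$ points sent to $j$. A \emph{function of the assignment} is a product function whose $j$th factor has zero set $\{y_j:j(y)=j\}$. It vanishes at $x$ if and only if $x_{j(y)}=y_{j(y)}$ for some assigned $y$.

A set of points is \emph{separated on} $A$ if any two of its points differ at every $j\in A$. A function \emph{isolates} a point in a set if this point is the only one of the set where it is nonzero. If $F$ isolates a point in $\cG$, then $\mu(F)\neq0$. Such an $F$ is obtained by multiplying functions that isolate a point in each $\cZ_b$.

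\begin{lemma}\label{le:basic}
Assume (P2), and let $\cZ\subseteq\Phi_T$ be separated on $A\subseteq T$.
\begin{itemize}
\item[(i)] Any $D\subseteq\cZ$ with $|D|\leq w(A)$ is the zero set in $\cZ$ of a product function on $T$. The restriction map $E(T)\to\R^D$ is onto whenever $D\subseteq\cZ$ and $|D|\leq w(A)+1$.
\item[(ii)] Suppose that $|\cZ|\leq w(A)$ or $|\cZ|=1$. Let $z\in\cZ$, let $j\in T$ with $w_j\geq1$, and let $\phi\in\Phi_j\setminus\{z_j\}$. Then $z$ is isolated in $\cZ$ by a product function whose $j$th factor vanishes at $\phi$.
\item[(iii)] Suppose that $A=T$, that $|\cZ|\leq w(T)$ and that $w_j\geq1$ on $T$. For any $x\in\Phi_T\setminus\cZ$, there is an assignment of $\cZ$ to $T$ whose functions do not vanish at $x$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), assign $D$ to $A$. The second statement follows by taking the zero sets $D\setminus\{z\}$, for $z\in D$. For (ii), reserve one of the $w_j$ zeros of the $j$th factor for $\phi$. Enough room remains to assign $\cZ\setminus\{z\}$ to $A$. For (iii), take $w_j$ copies of each dimension $j$, and allow $y$ to be sent to $j$ when $y_j\neq x_j$. Each point is allowed at least one dimension. Any two points are together allowed all the dimensions, since they cannot both agree with $x$ at $j$. Hall's marriage theorem gives the assignment.
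\end{proof}

\begin{lemma}\label{le:rank}
Suppose that, for all $a\neq b$, every point of $\cZ_a$ is isolated in $\cZ_a$ by a function of $E(\Omega_a)$. Let $F\in E(\Omega_b)$ be such that the points of $\cZ_b$ where $F\neq0$ form a nonempty set of linearly independent rows of $\Pi_b$. Then $\mu(Fh)\neq0$ for some $h\in E([J]\setminus\Omega_b)$.
\end{lemma}

\begin{proof}
The vector $(F(z))_{z\in\cZ_b}^\top\Pi_b$ has a nonzero entry. Take $h$ isolating the point of $\prod_{a\neq b}\cZ_a$ that indexes this entry.
\end{proof}

\subsection{The groups of two models cannot cross}

The next lemma is the main step. It is stated for abstract data because its proof modifies the sets $\Phi_j$ and the spaces $E_j$.

\begin{lemma}\label{le:core}
Let $\Phi_j$ be finite sets, $E_j\subseteq\R^{\Phi_j}$ linear spaces, $w_j\geq0$ integers, and $\mu,\mu'$ finite positive measures on $\Phi_{[J]}$, satisfying (P1) and (P2). Assume the following.
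\begin{itemize}
\item[(a)] The support of $\mu$ is $\cG=\cZ_0\times\cdots\times\cZ_B$, with $\cZ_b\subseteq\Phi_{\Omega_b}$ and $|\cZ_0|=1$. For $b\geq1$, the set $\cZ_b$ has $K_b\geq1$ points and is separated on some $A_b\subseteq\Omega_b$ with $w(A_b)\geq K_b$.
\item[(b)] The set $S\subseteq[J]$ consists of dimensions of positive weight. The set $\cZ'\subseteq\Phi_S$ is separated on $S$, has $K'$ points with $1\leq K'\leq w(S)$, and contains $x_S$ for every $x$ in the support of $\mu'$.
\item[(c)] We have $K_b\geq K'$ whenever $A_b$ meets $S$.
\end{itemize}
If $A_1$ meets $S$ and $K_1\geq2$, then $S\subseteq\Omega_1$.
\end{lemma}

\begin{proof}
Take a counterexample with $K'$ minimal, and let $a\neq1$ be such that $S$ meets $\Omega_a$ (possibly $a=0$). Set $T=S\cap A_1$ and $s=w(T)\geq1$. Since $K_1\geq2$, Lemma~\ref{le:basic}(ii) has the following consequence.
\begin{itemize}
\item[($\ast$)] For any $z'\in\cZ'$, some point of $\cZ_1$ is isolated in $\cZ_1$ by a product function on $\Omega_1$, one of whose factors $\lambda_j$, with $j\in T$, vanishes at $z'_j$.
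\end{itemize}
If $\cZ'=\{z'\}$, we extend this function to a function $F$ isolating a point in $\cG$, and we get $\mu(F)\neq0=\mu'(F)$. Hence $K'\geq2$.

\medskip\noindent\emph{Step 1.} We construct product functions $q$ and $u$ on $S\cap\Omega_a$, and $g$ on $\Omega_a\setminus S$, such that
\begin{equation}\label{eq:qug}
qg=0\text{ on }\cZ_a,\qquad ug\text{ isolates a point in }\cZ_a,\qquad q\text{ has at most one zero in }\cZ'.
\end{equation}
Suppose first that $w(S\cap A_a)\leq1$, so that $w(A_a\setminus S)\geq K_a-1$. Pick $z\in\cZ_a$ and let $g$ have zero set $\cZ_a\setminus\{z\}$ in $\cZ_a$. Let $q$ be a function of the assignment of the single point $z$ to a dimension of $S\cap\Omega_a$, and let $u$ have no zero. Then \eqref{eq:qug} holds, because $\cZ'$ is separated on $S$.

Suppose now that $w(S\cap A_a)\geq2$, so that $K_a\geq K'\geq2$. We claim that, for $j\in S\cap A_a$, no $\phi$ is the $j$th coordinate of both a point of $\cZ_a$ and a point of $\cZ'$. Otherwise, remove $\phi$ from $\Phi_j$, replace $E_j$ by the restrictions of its elements that vanish at $\phi$, decrease $w_j$ by one, and restrict $\mu$ and $\mu'$ to $\{x_j\neq\phi\}$. If $w_j$ becomes zero, also remove $j$ from $S$ and project $\cZ'$ accordingly. Properties (P1) and (P2) are preserved. The four numbers $K_a$, $K'$, $w(A_a)$ and $w(S)$ decrease by exactly one, so (a), (b) and (c) are preserved. The set $S$ still meets $A_1$ and $A_a$, and $K_1$ is unchanged. This contradicts the minimality of $K'$ and proves the claim.

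Choose $D\subseteq\cZ_a$ with $\min\{K_a,w(S\cap A_a)\}$ points, and let $q$ be a function of an assignment of $D$ to $S\cap A_a$. By the claim, $q$ has no zero in $\cZ'$. Since $w(A_a\setminus S)\geq K_a-|D|$, we can take $g$ with zero set $\cZ_a\setminus D$ in $\cZ_a$. We take $u$ whose zero set in $\cZ_a$ is $D$ minus one point. Again, \eqref{eq:qug} holds.

\medskip\noindent\emph{Step 2.} Let $R\subseteq\R^{\cZ'}$ be the space of the restrictions to $\cZ'$ of the functions $qf_1$, with $f_1\in E(S\setminus\Omega_a)$. As $T\subseteq S\setminus\Omega_a$, Lemma~\ref{le:basic}(i) shows that
\begin{equation}\label{eq:onto}
R\to\R^{D'}\text{ is onto for every }D'\subseteq\cZ'\cap\{q\neq0\}\text{ with }|D'|\leq s+1.
\end{equation}
By (P1) and (b), two functions of $E(S)$ that agree on $\cZ'$ can be exchanged in any integral $\mu(fh)$ with $h\in E([J]\setminus S)$. Since $qg=0$ on $\cG$, we obtain
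\begin{equation}\label{eq:kill}
\mu(fgh)=0\quad\text{for all }f\in E(S)\text{ with }f|_{\cZ'}\in R\text{ and all }h\in E\big([J]\setminus(S\cup\Omega_a)\big).
\end{equation}

Suppose that $s\geq K'-1$. By \eqref{eq:qug} and \eqref{eq:onto}, there is $z'\in\cZ'$ such that $R$ contains all the functions vanishing at $z'$. Multiply the function given by ($\ast$) by $ug$ and by isolating product functions for the other $\cZ_b$. The result $F$ isolates a point in $\cG$. On the other hand $F=fgh$, where $f$, the product of the factors indexed by $S$, vanishes at $z'$. Thus \eqref{eq:kill} gives $\mu(F)=0$, a contradiction. From now on, $s\leq K'-2$.

\medskip\noindent\emph{Step 3.} The function $q$ is nonzero at $s+1$ points of $\cZ'$ at least. By \eqref{eq:onto}, the codimension $m$ of $R$ in $\R^{\cZ'}$ satisfies $m\leq K'-s-1$. For $\lambda=(\lambda_j)_{j\in T}\in\prod_{j\in T}E_j$, write $p_\lambda=\prod_{j\in T}\lambda_j$ and consider the property
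\begin{equation}\label{eq:span}
R+\big\{(p_\lambda f_2)|_{\cZ'}:f_2\in E(S\setminus T)\big\}=\R^{\cZ'}.
\end{equation}
It holds for at least one value $\lambda^*$. Indeed, choose a set $D'$ of $s$ points of $\cZ'$ where $q\neq0$, and $\lambda^*$ such that $p_{\lambda^*}$ has zero set $D'$ in $\cZ'$. Since $w(S\setminus T)\geq K'-s$, the second space in \eqref{eq:span} consists of all the functions vanishing on $D'$, while $R\to\R^{D'}$ is onto.

Choose $v_1,\ldots,v_m\in E(S\setminus T)$ such that the classes of the $p_{\lambda^*}v_i$ form a basis of $\R^{\cZ'}/R$. Let $\Delta(\lambda)$ be the determinant of the classes of $p_\lambda v_1,\ldots,p_\lambda v_m$ in this basis, with $\Delta=1$ if $m=0$. Then $\Delta$ is a nonzero polynomial of degree at most $m$ in each $\lambda_j$, and $\Delta(\lambda)\neq0$ implies \eqref{eq:span}.

\medskip\noindent\emph{Step 4.} We find $\lambda$ such that $\Delta(\lambda)\neq0$ and $p_\lambda$ vanishes at $s$ points of $\cZ_1$. Starting from empty sets, we build disjoint sets $D_j\subseteq\cZ_1$, for $j\in T$, such that $\Delta$ is not identically zero on $\prod_{j\in T}L_j$, where
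$$
L_j=\{\lambda_j\in E_j:\lambda_j(z_j)=0\text{ for all }z\in D_j\}.
$$
Suppose that $|D_j|<w_j$ for some $j\in T$. At most $s-1$ points have been used, so by (c) the number of unused points of $\cZ_1$ is at least
$$
K_1-s+1\geq K'-s+1>m .
$$
Each unused point $z$ defines a linear form $\lambda_j\mapsto\lambda_j(z_j)$ on $L_j$. Any two of these forms are linearly independent, by (P2), because $\cZ_1$ is separated at $j$ and $|D_j|+2\leq w_j+1$. If the restriction of $\Delta$ to $\prod_iL_i$ vanished on the kernels of all these forms, it would be divisible by their product, whose degree in $\lambda_j$ exceeds $m$. Hence one of the unused points can be added to $D_j$. We continue until $|D_j|=w_j$ for all $j\in T$, and we choose $\lambda\in\prod_jL_j$ with $\Delta(\lambda)\neq0$. The function $p_\lambda$ vanishes on $D_*=\bigcup_jD_j$, which has $s$ points.

\medskip\noindent\emph{Step 5.} Since $w(A_1\setminus S)\geq K_1-s$, there is a product function $g_1$ on $\Omega_1\setminus S$ with zero set $\cZ_1\setminus D_*$ in $\cZ_1$. Thus $p_\lambda g_1=0$ on $\cG$. By \eqref{eq:span}, every $f\in E(S)$ agrees on $\cZ'$ with a function $qf_1+p_\lambda f_2$. Consequently,
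\begin{equation}\label{eq:all}
\mu(fgg_1h)=\mu(qg\,f_1g_1h)+\mu(p_\lambda g_1\,f_2gh)=0
\end{equation}
for all $f\in E(S)$ and $h\in E([J]\setminus(S\cup\Omega_1\cup\Omega_a))$. Finally, let $u_1$ be a product function on $S\cap\Omega_1$ whose zero set in $\cZ_1$ is $D_*$ minus one point. Then $u_1g_1$ isolates a point in $\cZ_1$, and $ug$ isolates a point in $\cZ_a$. Multiplying them by isolating product functions for the other $\cZ_b$ gives a function of the form $fgg_1h$ that isolates a point in $\cG$. This contradicts \eqref{eq:all}.
\end{proof}

We return to two admissible models. Partition $b$ of the first and partition $c$ of the second are said to be \emph{matched} if $\Omega_b=\Omega'_c$ and $\cZ_b=\cZ'_c$.

\begin{lemma}\label{le:match}
If $A'_c$ meets $A_b$, $A'_c\subseteq\Omega_b$ and $K'_c\leq K_b$, then $b$ and $c$ are matched.
\end{lemma}

\begin{proof}
Let $S=A'_c$ and let $\cZ'$ be the projection of $\cZ'_c$ on $S$. Suppose that some $z\in\cZ_b$ has $z_S\notin\cZ'$. Choose a set $C\subseteq\cZ_b$ containing $z$ and indexing a basis of the row space of $\Pi_b$. Assign $\cZ'$ to $S$ as in Lemma~\ref{le:basic}(iii), with $x=z_S$. By \eqref{eq:cond}, the room left in $A_b$ is at least
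$$
w(A_b)-K'_c\geq K_b-r_b=|\cZ_b\setminus C|,
$$
so $\cZ_b\setminus C$ can be assigned to $A_b$ as well. A function $F\in E(\Omega_b)$ of the whole assignment vanishes on $\cG'$ and on $\cZ_b\setminus C$, but not at $z$. Lemma~\ref{le:rank} gives $h$ with $\mu(Fh)\neq0=\mu'(Fh)$, a contradiction.

The projection on $S$ thus maps $\cZ_b$ into $\cZ'$. It is injective because $S$ meets $A_b$. Hence it is bijective, $K_b=K'_c$ and $S\subseteq A_b$. Label the points $z^k\in\cZ_b$ and $z'^k\in\cZ'_c$ so that $z^k_S=z'^k_S$.

Let $j\in\Omega_b\setminus S$ and let $x\in\cG'$ with $x_{\Omega'_c}=z'^k$. Suppose that $x_j\neq z^k_j$. Then $x$ is isolated in $\cG'$ by a product function $F$ whose factors in $S$ isolate $z^k_S$ in $\cZ'$, and whose $j$th factor vanishes at $z^k_j$. Indeed, we assign $\cZ'_c\setminus\{z'^k\}$ to $S$. If $j\in\Omega'_c$, the $j$th factor is then free, and otherwise we apply Lemma~\ref{le:basic}(ii) to the group of the second model containing $j$. This $F$ vanishes on $\cG$, which contradicts (P1). Therefore $x_j=z^k_j$.

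On $\cG'$, the $j$th coordinate is thus a function of the label of partition $c$, and this function is not constant since $j$ is relevant in the first model. As $\cG'$ is a product, $j\in\Omega'_c$. We have proved that $\Omega_b\subseteq\Omega'_c$ and that $z^k$ and $z'^k$ agree on $\Omega_b$. In particular $A_b\subseteq A'_c$, so the assumptions of the lemma hold with the two models exchanged. This gives $\Omega'_c\subseteq\Omega_b$.
\end{proof}

\subsection{Proofs of the stated results}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We first show that $b$ and $c$ are matched whenever $A_b$ meets $A'_c$. Otherwise, take a pair contradicting this with $\min(K_b,K'_c)$ minimal. By symmetry, we may assume that $K'_c\leq K_b$. If $A_a$ meets $A'_c$ for some $a\neq b$, then $a$ and $c$ are not matched, because $\Omega'_c$ meets $\Omega_b$. By minimality, $K_a\geq K'_c$. So Lemma~\ref{le:core} applies, with $S=A'_c$, with $\cZ'$ the projection of $\cZ'_c$ on $S$, and with $b$ in the role of the first group. It gives $A'_c\subseteq\Omega_b$, and Lemma~\ref{le:match} yields a contradiction.

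We now show that every partition of either model is matched. Otherwise, take an unmatched partition with the largest number of clusters, say partition $c$ of the second model. Let $S=A'_c$, and let $\cZ'$ and $\cG_S$ be the projections of $\cZ'_c$ and $\cG$ on $S$. By the first paragraph, $S$ meets no $A_b$, so any $x\in\cG$ is isolated in $\cG$ by some $h\in E([J]\setminus S)$. If $x_S\notin\cZ'$, Lemma~\ref{le:basic}(iii) gives $f\in E(S)$ vanishing on $\cZ'$ with $f(x_S)\neq0$, and then $\mu(fh)\neq0=\mu'(fh)$. Hence $\cG_S\subseteq\cZ'$. Conversely, let $f\in E(S)$ isolate a given $z'$ in $\cZ'$, and choose $h\in E([J]\setminus S)$ such that $fh$ isolates a point in $\cG'$. Then $\mu(fh)\neq0$, which forces $z'\in\cG_S$. Thus $\cG_S=\cZ'$.

The set $\cG_S$ is the product of the projections of the $\cZ_b$. It has at least two points and it is separated on $S$. If $S$ met two of the sets $\Omega_0,\ldots,\Omega_B$, exchanging the coordinates of two of its points on one of these sets would produce two distinct points with a common coordinate. Hence $S\subseteq\Omega_b$ for a single $b$, and $b\geq1$. The projection $\cZ_b\to\cZ'$ is onto. It is not injective, since otherwise $S\subseteq A_b$. Therefore $K_b>K'_c$, and $b$ is matched by the choice of $c$. The partition matched with $b$ has a group containing $S$, so it is $c$. This is a contradiction.

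All the partitions being matched, we have $\Omega_0=\Omega'_0$. For $j\in\Omega_0$, both $\phi_j$ and $\phi'_j$ are the distribution of $X_j$. Hence $\cG=\cG'$, and applying (P1) to functions isolating each point of $\cG$ gives $\mu=\mu'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mixed}]
We work with $w_j=1$ for all $j$, for which (P2) holds. If $|A_b|+r_b\geq2K_b$, each point of $\cZ_b$ can be isolated without using any one prescribed dimension, by Lemma~\ref{le:basic}(i). If $b$ is regular, each point of $\cZ_b$ can be isolated by using either one of its two distinguished dimensions.

Let $i$ and $j$ be the distinguished dimensions of a regular partition $c$ of the second model. We claim that every $x\in\cG$ satisfies $(x_i,x_j)=(\phi'_{ik},\phi'_{jk})$ for some $k$. Suppose that this fails for $x$. Then there are $\lambda_i\in E_i$ and $\lambda_j\in E_j$ such that $\lambda_i\lambda_j$ vanishes on $\cG'$ but not at $x$. This is clear if $x_i$ is outside the span of the $\phi'_{ik}$, or $x_j$ outside that of the $\phi'_{jk}$. Otherwise, write $x_i=\sum_k\alpha_k\phi'_{ik}$ and $x_j=\sum_k\beta_k\phi'_{jk}$, where both sets of coefficients sum to one. By the assumption on $x$, we have $\alpha_k\beta_\ell\neq0$ for some $k\neq\ell$, and we take the corresponding coordinate functionals. By (P1),
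\begin{equation}\label{eq:pair}
\mu(\lambda_i\lambda_jh)=0\quad\text{for all }h\in E([J]\setminus\{i,j\}).
\end{equation}
There are three cases.

First, suppose that $i,j\in\Omega_b$ with $|A_b|+r_b\geq2K_b$. Let $C\subseteq\cZ_b$ contain $x_{\Omega_b}$ and index a basis of the row space of $\Pi_b$. As $K_b-r_b\leq|A_b|-2$, some $g\in E(\Omega_b\setminus\{i,j\})$ has zero set $\cZ_b\setminus C$ in $\cZ_b$. Lemma~\ref{le:rank} applied to $\lambda_i\lambda_jg$ contradicts \eqref{eq:pair}.

Second, suppose that $i$ and $j$ are the distinguished dimensions of a regular partition $b$ of the first model. Then $K_b=K'_c=:K$, since both are the rank of the distribution of $(X_i,X_j)$. Viewed as a three-way tensor in $X_i$, $X_j$ and the other dimensions, $P$ has two decompositions with $K$ terms. Each has Kruskal ranks $K$, $K$ and at least $2$. A decomposition with $K$ terms whose Kruskal ranks sum to at least $2K+2$ is unique \citep{K77}, which contradicts the choice of $x$.

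In all other cases, $x$ is isolated in $\cG$ by some $h\in E([J]\setminus\{i,j\})$, which contradicts \eqref{eq:pair}.

The claim and its symmetric version show that $\Phi_j$ is linearly independent for every distinguished dimension $j$ of either model. Take the sets $\Phi_j$ as families. The distinguished dimensions are separating and now have infinite weight, and the other dimensions have weight at least one. Both models are thus admissible, and Theorem~\ref{th:main} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:known}]
Call a family of nonzero tensors \emph{minimal} if it sums to zero and no proper nonempty subfamily does. The splitting theorem \citep[Theorem~4]{LP23} implies that a minimal family of $n$ product tensors satisfies
\begin{equation}\label{eq:LP}
n\geq2+\sum_i(d_i-1),
\end{equation}
where $d_i$ is the dimension of the span of their $i$th factors.

We have $\delta_b\geq K_b$. Given $z\in\cZ_b$, the other points of $\cZ_b$ can therefore be assigned one by one to dimensions where they differ from $z$. So the $K_b$ product components of each partition are linearly independent. Fix $b$ and write
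$$
\sum_k\Big(\bigotimes_{j\in I_b}\phi_{jk}\Big)\otimes M_k-\sum_k\Big(\bigotimes_{j\in I_b}\widetilde\phi_{jk}\Big)\otimes\widetilde M_k=0,
$$
where $\phi_{jk}=\phi_j$ for $j\in\Omega_0$, and where $M_k$ and $\widetilde M_k$ are measures on the other dimensions (scalars if $B=1$). By the linear independence just proved, the $M_k$ span a space of dimension $r_b$.

Discard the null terms and divide the others into minimal families. Suppose that one family has $n_1\geq2$ terms from the first sum and $n_2\leq n_1$ terms from the second. Take two of its terms from the first sum and a dimension $j$ where they differ. The distinct $j$th factors in the family are linearly dependent, since otherwise the terms sharing one of these factors would sum to zero. Hence $w_j$ is finite and $d_j\geq w_j+1$. Moreover, the $M_k$ in the family span a space of dimension at least $r_b-K_b+n_1$. Then \eqref{eq:LP} gives
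$$
2n_1\geq n_1+n_2\geq 1+\delta_b+r_b-K_b+n_1\geq K_b+n_1+1,
$$
which is impossible. Every family thus has $n_1<n_2$ or $n_1=n_2=1$. As the second sum has at most $K_b$ terms, only the latter occurs. The two representations therefore have the same components for partition $b$. This holds for all $b$, and linear independence gives $\widetilde\pi=\pi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:sharp}]
For $j\leq d$, let $\cF_j$ be the binomial family with $w_j$ trials. Set $n=2K-r-1$ and choose $0<t_1<t'_1<\cdots<t_K<t'_K<1$. The space
$$
N=\Big\{(u,u')\in\R^K\times\R^K:\ \sum_ku_kt_k^i=\sum_ku'_k(t'_k)^i\ \text{ for }i=0,\ldots,n\Big\}
$$
has dimension $2K-n-1=r$. The coefficients of the divided difference at the $2K$ nodes alternate in sign and annihilate the polynomials of degree at most $2K-2$. Hence $N$ contains a vector with positive entries, and it is spanned by $L$ such vectors. Let $\pi$ and $\pi'$ be the $K\times L$ matrices formed by their two halves. These matrices have the same total mass, which we normalize to one. Both have rank $r$, since $K\leq n+1$ implies that the two projections of $N$ are injective.

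In cluster $k$, give all the dimensions $j\leq d$ the success probability $t_k$ in the first model and $t'_k$ in the second. Give the second partition the same $2L$ separating Bernoulli dimensions in both models. The probability of any value of $(X_1,\ldots,X_d)$ is a polynomial of degree at most $n$ in the success probability. By the definition of $N$, the two models define the same distribution.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:gain}]
Since $Y$ and $Z$ are independent given $V_b$,
$$
e_Y-e_{YZ}=\iint\Big[\max_\ell\rho_\ell f_\ell(y)h_\ell(z)-\rho_{\kappa(y)}f_{\kappa(y)}(y)h_{\kappa(y)}(z)\Big]dz\,dy,
$$
where the integrals are taken with respect to the dominating measures. The integrand is nonnegative. For fixed $y$, the inner integral is zero if and only if $\rho_\ell f_\ell(y)\leq a_{\kappa(y)\ell}\,\rho_{\kappa(y)}f_{\kappa(y)}(y)$ for all $\ell$. This proves (i).

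For (ii), the product components of the other partitions are linearly independent by Lemma~\ref{le:basic}(i). Hence the $h_k$ are all equal if and only if $r_b=1$. In this case all the $a_{k\ell}$ equal one, and (i) gives $e_{YZ}=e_Y$.

Suppose that $r_b\geq2$. The sets where each cluster is a maximizer are closed and nonempty, and they cover the connected space $\R^d$. So there is a point $y_0$ whose set $M$ of maximizers contains two clusters with different densities $h_k$. For each $k\in M$, there is then $\ell\in M$ with $a_{k\ell}<1$, and $\rho_\ell f_\ell(y)/(\rho_kf_k(y))$ tends to one as $y\to y_0$. Since $\kappa(y)\in M$ for $y$ close to $y_0$, the finitely many sets in (i) cover a neighborhood of $y_0$. One of them has positive measure.
\end{proof}

\end{document}
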